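# From one column to the whole spectrum of coupling matrices between continuous signals and point processes: an elementary proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The interaction between many continuous signals and many streams of events can be summarized by the singular values of a coupling matrix. Safavi, Logothetis and Besserve showed that, in the absence of coupling and with enough trials, the normalized squared singular values follow the Marchenko–Pastur (MP) law and the extreme ones converge to the ends of its support. Their proofs combine stochastic calculus with two separate theorems on random matrices with dependent coefficients. We derive both conclusions from one elementary estimate. First, we observe that a smooth spectral statistic is an even function of each column, with derivatives bounded independently of the dimension. Second, Taylor's formula shows that making one column Gaussian changes the expectation of such a function by $O(1/K)$, where $K$ is the number of trials. With $n$ columns, the total error is $O(n/K)$. This gives the MP law when $K\to\infty$, and convergence of the extreme eigenvalues when $K/n\to\infty$. Both conditions follow from the original hypotheses, and the event rates need not be equal. The only random matrix input is the classical Gaussian case, whose short proof is included.

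## 1 Introduction

Multi-electrode recordings provide the spike times of many neurons together with many channels of Local Field Potential. Summing each channel over the spikes of each neuron gives a coupling matrix, whose leading singular vectors describe how the two kinds of activity are coordinated (Safavi et al., 2023). Spike times are random, so this matrix is nonzero even when there is no coordination. To interpret it, one needs the spectrum produced by noise alone.

Safavi et al. (2021) determined this spectrum for $n$ independent Poisson processes observed over $K$ trials. Their main result has two parts, Theorems 3 and 4 of the arXiv version: convergence to the MP law, and convergence of the extreme eigenvalues. The obstacle is that coefficients in the same column are dependent and non-Gaussian. They compute fourth moments with Itô's formula, then invoke Bai and Zhou (2008) for the first part. For the second part they invoke a complex adaptation of Chafaï and Tikhomirov (2018), whose proof is a long analysis of rank one updates.

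Other routes are available. Yaskov (2016) gives a short proof of the MP law for i.i.d. real columns with concentrated quadratic forms, but it does not locate the extreme eigenvalues. Brailovskaya and van Handel (2024) compare the spectrum of a general sum of independent matrices with that of a Gaussian matrix, using cumulant expansions and trace inequalities. Tropp (2026a) simplifies their argument, while retaining their concentration step to locate the spectrum. Tropp (2026b) bounds the largest singular value using Lindeberg's method and Stahl's theorem, a route that covers neither the smallest singular value nor the spectral distribution. Two questions are thus natural: (1) can the extreme eigenvalues of the coupling matrix be located without such tools, and (2) can the same argument give the MP law?

We answer both by replacing the columns with Gaussian vectors one at a time. The usual replacement argument gives an error of order $n/\sqrt K$ for an unnormalized trace. This just fails to exclude outlying eigenvalues in the original regime, where $K$ is of order $n^2$. However, changing the sign of a single column does not change the singular values. This symmetry removes the leading error term and leaves $n/K$, which is enough for both parts.

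The individual devices are known:

- The replacement method is due to Lindeberg (1922). For its use on random matrices see Chatterjee (2006), and for whole columns see Yaskov (2014) and Pillai and Yin (2014). The latter also apply a smooth cutoff to an eigenvalue count, as we do.
- The faster normal approximation of even functions appears in Gaunt (2020) and Gaunt and Reinert (2016). They use Stein's method, with the same cancellation as in Proposition 2 below.
- Differentiating traces through the Fourier and Duhamel formulas follows Lytova and Pastur (2009).
- Excluding outliers through a smooth unnormalized trace follows Haagerup and Thorbjørnsen (2005).

Our contribution is to combine these devices column by column. The complete argument is in Appendix A, and Appendix B recalls the proof of the Gaussian case.

## 2 Background

### 2.1 Coupling matrices

We use the null model of Safavi et al. (2021), without their left-continuity requirement.

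**Assumption 1.** The deterministic measurable signals $x_j:[0,T]\to\mathbb C$, $j\ge1$, are bounded in modulus by a common constant $M$. Moreover:

1. $\frac1T\int_0^T\bar x_ix_j\,dt=\delta_{ij}$ and $\int_0^Tx_ix_j\,dt=0$ for all $i,j$;
2. $\int_0^Tx_j\,dt=0$ for all $j$;
3. the processes $N_k^{(i)}$, for unit $k$ and trial $i$, are independent homogeneous Poisson processes with rates $\lambda_k\in[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$.

Throughout, $K=K(n)$ and $p=p(n)$ are positive integers with $p/n\to\alpha\in(0,\infty)$. Write $\boldsymbol x=(x_1,\dots,x_p)^\top$, $\boldsymbol N^{(i)}=(N_1^{(i)},\dots,N_n^{(i)})^\top$ and $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_n)^\top$. The coupling matrix and its normalized square are

$$
\widehat C=\frac1K\sum_{i=1}^K\int_0^T\boldsymbol x(t)\,d\boldsymbol N^{(i)}(t)^\top,
\qquad
S_n=\frac Kn\,\widehat C\,\operatorname{diag}(T\boldsymbol\lambda)^{-1}\widehat C^H .
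$$

Equivalently, $S_n=YY^H$, where $Y$ has the independent columns

$$
y_k=\frac1{\sqrt K}\sum_{i=1}^K\xi_k^{(i)},
\qquad
\xi_k^{(i)}=\frac1{\sqrt{n\lambda_kT}}\int_0^T\boldsymbol x\,dN_k^{(i)} .
\tag{1}
$$

For bounded functions $u,v$ with zero integrals, a Poisson process $N$ of rate $\lambda$ satisfies $\mathbb E\int u\,dN=0$ and $\mathbb E[\int u\,dN\int v\,dN]=\lambda\int uv\,dt$. Hence each $\xi=\xi_k^{(i)}$ satisfies

$$
\mathbb E\,\xi=0,\qquad
\mathbb E\,\xi\xi^H=I_p/n,\qquad
\mathbb E\,\xi\xi^\top=0,\qquad
\mathbb E\|\xi\|^4\le L,
\tag{2}
$$

with $L$ independent of $n,k,i$. The last bound holds because $\|\xi\|\le M\sqrt{p/(n\lambda_{\min}T)}\,N_k^{(i)}(T)$, and $N_k^{(i)}(T)$ is Poisson with mean at most $\lambda_{\max}T$. Nothing else about the signals or the point processes will be used.

### 2.2 Random matrix theory

Let $\ell_1\ge\dots\ge\ell_p\ge0$ be the eigenvalues of $S_n$. Its empirical spectral distribution (ESD) is $\frac1p\sum_j\delta_{\ell_j}$. With $a=(1-\sqrt\alpha)^2$ and $b=(1+\sqrt\alpha)^2$, the MP law is

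$$
\mu_\alpha(dx)=(1-1/\alpha)_+\,\delta_0(dx)+\frac{\sqrt{(b-x)(x-a)}}{2\pi\alpha x}\,\mathbf 1_{[a,b]}(x)\,dx .
$$

The smallest and largest points of its support are $a_0=a\,\mathbf 1_{\alpha<1}$ and $b$.

Let $G$ be a $p\times n$ matrix of i.i.d. standard complex normal variables divided by $\sqrt n$, and let $W_n=GG^H$ be the associated Wishart matrix. The following facts are classical (Marchenko and Pastur, 1967; Geman, 1980; Silverstein, 1985; see Bai and Silverstein, 2010, for complex entries).

**Proposition 1 (Gaussian case).**

1. For every bounded continuous $f$, $\ \frac1p\mathbb E\operatorname{tr}f(W_n)\to\int f\,d\mu_\alpha$.
2. For every $\epsilon>0$, the probability that $W_n$ has an eigenvalue outside $[a_0-\epsilon,\,b+\epsilon]$ tends to zero.

## 3 Assessment of a single column

### 3.1 Mathematical formulation

For a smooth real function $F$ on a real Euclidean space, let $\|F\|_r$ be the supremum of $|D^rF(y)[v_1,\dots,v_r]|$ over all points $y$ and unit vectors $v_1,\dots,v_r$. We identify $\mathbb C^p$ with $\mathbb R^{2p}$.

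By Eq. (1), a column is a normalized sum over trials. Our first estimate compares such a sum with a Gaussian vector, with constants that do not involve the dimension.

**Proposition 2.** Let $\xi_1,\dots,\xi_K$ be independent copies of a centered random vector $\xi$. Let $\gamma$ be centered Gaussian with the same covariance, and assume $\mathbb E\|\xi\|^4\le L$ and $\mathbb E\|\gamma\|^4\le L$. If $F$ is bounded, smooth and even, with $\|F\|_r\le A$ for $1\le r\le6$, then

$$
\left|\mathbb EF\Big(\frac{\xi_1+\dots+\xi_K}{\sqrt K}\Big)-\mathbb EF(\gamma)\right|\le\frac{A\,(L+L^{3/2})}{K}.
$$

*Sketch of the proof.* Exchange the summands for Gaussian ones and expand to third order. The third derivative of $F$ is odd, so its mean vanishes at a centered Gaussian vector. A second exchange therefore shows that the third order term is as small as the remainder. ∎

### 3.2 Application to spectral statistics

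We call $f:\mathbb R\to\mathbb R$ a *test function* if it is smooth and constant on some half-line $[R,\infty)$. The associated statistics satisfy the requirements of Proposition 2, even though the trace is not normalized.

**Proposition 3.** Let $f$ be a test function. Fix all columns of a $p\times n$ matrix $Z$ except one, and regard $\Phi=\operatorname{tr}f(ZZ^H)$ as a function of the remaining column. Then $\Phi$ is bounded, smooth and even. For every $r\ge1$, $\|\Phi\|_r$ is bounded by a constant depending only on $f$ and $r$.

*Sketch of the proof.* Fourier inversion expresses $\Phi$ through exponentials of a Hermitian matrix that depends linearly on $Z$. Changing one column perturbs this matrix by rank at most two. All derivatives therefore involve only traces of matrices of rank at most two. ∎

## 4 Assessment of the whole spectrum

### 4.1 Mathematical formulation

Adding the errors of the $n$ columns gives the estimate from which everything else follows.

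**Theorem 1.** Under Assumption 1, let $f$ be a test function, and let $\chi:\mathbb R\to\mathbb R$ be smooth with bounded derivatives of orders $1$ to $6$. Then

$$
\Big|\mathbb E\,\chi\big(\operatorname{tr}f(S_n)\big)-\mathbb E\,\chi\big(\operatorname{tr}f(W_n)\big)\Big|\le C\,\frac nK ,
\tag{3}
$$

where $C$ depends only on $f$, $\chi$, $L$ and $\sup_n p/n$.

*Sketch of the proof.* Replace the columns of $Y$ by those of $G$ one at a time. Propositions 2 and 3 bound each step by a constant times $1/K$. ∎

The ESD involves the trace divided by $p$, whereas a single outlier changes the trace by an amount of order one. These two scales give the two parts of the main result.

**Theorem 2.** Under Assumption 1, the following hold.

1. If $K(n)\to\infty$, then with probability one the ESD of $S_n$ converges weakly to $\mu_\alpha$.
2. If $K(n)/n\to\infty$, then in addition, in probability,
$$
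\ell_1\to(1+\sqrt\alpha)^2
\qquad\text{and}\qquad
\ell_p\to(1-\sqrt\alpha)^2\,\mathbf 1_{\alpha<1}.
$$

*Sketch of the proof.* For part 1, take $\chi(s)=s$ in Eq. (3), divide by $p$, and use the bounded differences inequality. For part 2, take $f$ vanishing near $[a_0,b]$ and equal to one further away, and take for $\chi$ a smooth step. ∎

This contains Theorems 3 and 4 of Safavi et al. (2021), which we restate as parts 1 and 2 of a corollary. Let $\Gamma$ be the set of $(j,l,j',l')\in\{1,\dots,p\}^4$ satisfying neither $j=j'\ne l=l'$ nor $j=l'\ne j'=l$.

**Corollary 1.** Under Assumption 1, the following hold.

1. The ESD of $S_n$ converges weakly to $\mu_\alpha$ with probability one if
$$
\frac1{n^2K^2}\sum_\Gamma\Big|\int_0^T\bar x_jx_lx_{j'}\bar x_{l'}\,dt\Big|^2\to0 .
\tag{4}
$$
2. Both conclusions of Theorem 2 hold if, for some constant $B$ and all $n$,
$$
\frac1K\sum_{i,j\le p}\int_0^T|x_ix_j|^2\,dt<B .
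\tag{5}
$$

*Sketch of the proof.* By the Cauchy–Schwarz inequality, Eq. (4) forces $K\to\infty$, and Eq. (5) forces $K>Tp^2/B$. ∎

**Remark 1.** The original statements also assume that $p(n)$ and $K(n)$ are increasing and, in part 2, that all rates are equal. Neither assumption is needed here. The original form of Eq. (4) has plain squares, which we read as squared moduli because the integrals may be complex. This reading matters only if "increasing" allows $K(n)$ to be eventually constant. Otherwise $K\to\infty$, and Eq. (4) is not used at all.

**Remark 2.** The same proofs cover real signals with $\frac1T\int_0^T x_ix_j\,dt=\delta_{ij}$ in place of Assumption 1(1). One takes $G$ real and replaces the two second moment identities in Eq. (2) by $\mathbb E\,\xi\xi^\top=I_p/n$.

### 4.2 Application to significance thresholds

Safavi et al. (2021) propose to declare an eigenvalue of $S_n$ significant when it lies beyond $b$. By Theorem 2, when $K/n\to\infty$, the threshold $b+\epsilon$ has vanishing false alarm probability for every fixed $\epsilon>0$. No fixed threshold below $b$ has this property. The guarantee covers units with different rates, and it requires slightly more than linearly many trials instead of quadratically many.

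## 5 Discussion

### Insights on the number of trials

The MP law requires no condition on the fourth moments of the signals beyond their uniform boundedness. Some growth of $K$ is nevertheless needed in general. Suppose that $K$ is constant and $\alpha\ge1$. Each column then vanishes with probability at least $q=e^{-K\lambda_{\max}T}$. The ESD asymptotically puts mass at least $1-(1-q)/\alpha$ at zero, which exceeds $\mu_\alpha(\{0\})$.

We do not claim that $K/n\to\infty$ is optimal for the extreme eigenvalues. The heavier methods of Brailovskaya and van Handel (2024) can be expected to reach much smaller $K$.

### Extension of the process assumptions

The Poisson assumption enters only through Eq. (2). Theorems 1 and 2 thus hold for any model with independent units and i.i.d. trials whose single-trial vectors satisfy these four relations.

## Conclusion

We compared the coupling matrix with a Gaussian matrix one column at a time. Sign symmetry makes each replacement accurate to order $1/K$. This single estimate yields both the MP law and the limits of the extreme eigenvalues, under weaker hypotheses than the original ones.

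## Appendix A: Proofs of the main results

**Proof of Proposition 2.** Let $\eta=K^{-1/2}$, and let $\gamma_1,\dots,\gamma_K$ be independent copies of $\gamma$, independent of the $\xi_i$. Set

$$
U_i=\eta\,(\xi_1+\dots+\xi_{i-1}+\gamma_{i+1}+\dots+\gamma_K).
$$

The difference to be bounded is the telescoping sum of the quantities

$$
\Delta_i=\mathbb EF(U_i+\eta\xi_i)-\mathbb EF(U_i+\eta\gamma_i),\qquad 1\le i\le K.
$$

Expand both terms to third order at $U_i$, which is independent of $(\xi_i,\gamma_i)$. The terms of order at most two cancel, since $\xi$ and $\gamma$ have the same mean and covariance. The third order term in $\gamma_i$ has mean zero by symmetry. Therefore

$$
\Big|\Delta_i-\frac{\eta^3}6\,\mathbb E\Psi(U_i)\Big|\le\frac{AL\eta^4}{12},
\qquad\text{where}\quad
\Psi(u)=\mathbb E\,D^3F(u)[\xi,\xi,\xi].
$$

Since $F$ is even, $\Psi$ is odd. It is bounded, and $\|\Psi\|_r\le AL^{3/4}$ for $1\le r\le3$.

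Now replace $\xi_1,\dots,\xi_{i-1}$ in $U_i$ by $\gamma_1,\dots,\gamma_{i-1}$, one at a time. By the same expansion, stopped at second order, each replacement changes the mean of $\Psi$ by at most

$$
\frac{\eta^3}6\,\|\Psi\|_3\,\big(\mathbb E\|\xi\|^3+\mathbb E\|\gamma\|^3\big)\le\frac{AL^{3/2}\eta^3}3 .
$$

After fewer than $K$ replacements we reach a centered Gaussian vector, at which the odd function $\Psi$ has mean zero. Thus $|\mathbb E\Psi(U_i)|\le AL^{3/2}\eta/3$, and

$$
|\Delta_i|\le A\Big(\frac L{12}+\frac{L^{3/2}}{18}\Big)\frac1{K^2}.
$$

Summing over $i$ gives the claim. ∎

**Proof of Proposition 3.** The function $\Phi$ is bounded because $f$ is bounded on $[0,\infty)$. It is even because $ZZ^H$ does not depend on the sign of a column.

Subtracting a constant from $f$ does not change the derivatives of $\Phi$. We may therefore assume that $h(s)=f(s^2)$ is smooth with compact support. Then $h(s)=\int\hat h(\tau)e^{\mathrm i\tau s}\,d\tau$ with $\hat h$ rapidly decreasing. Define

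$$
\mathcal H(Z)=\begin{pmatrix}0&Z\\Z^H&0\end{pmatrix}.
$$

Its square is $\operatorname{diag}(ZZ^H,Z^HZ)$, and the two blocks have the same nonzero eigenvalues. Hence

$$
2\Phi+(n-p)f(0)=\operatorname{tr}h(\mathcal H(Z))=\int\hat h(\tau)\operatorname{tr}e^{\mathrm i\tau\mathcal H(Z)}\,d\tau .
\tag{6}
$$

The map $\mathcal H$ is real-linear. Adding a unit vector to one column of $Z$ adds to $\mathcal H(Z)$ a Hermitian matrix of rank two and operator norm one.

For Hermitian $Q$ and $P$, Duhamel's formula reads

$$
\frac d{du}\Big|_{u=0}e^{\mathrm i\tau(Q+uP)}=\mathrm i\tau\int_0^1e^{\mathrm is\tau Q}\,P\,e^{\mathrm i(1-s)\tau Q}\,ds .
$$

Iterating it, the $r$-th derivative of $e^{\mathrm i\tau Q}$ in directions $P_1,\dots,P_r$ is $(\mathrm i\tau)^r$ times an average of products

$$
e^{\mathrm is_0\tau Q}P_{\pi(1)}\,e^{\mathrm is_1\tau Q}\cdots P_{\pi(r)}\,e^{\mathrm is_r\tau Q}.
$$

The average is over permutations $\pi$ and over $s_0,\dots,s_r\ge0$ with sum one. The exponentials are unitary. If the $P_j$ have rank two and norm one, each product has rank at most two and norm at most one, so its trace has modulus at most two.

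We can thus differentiate under the integral in Eq. (6), which gives

$$
\|\Phi\|_r\le\int|\tau|^r\,|\hat h(\tau)|\,d\tau .
$$

This bound depends only on $f$ and $r$. ∎

**Proof of Theorem 1.** Take $G=(g_1,\dots,g_n)$ independent of $Y$. By Eq. (2), $\xi_k^{(i)}$ and $g_k$ have the same mean and covariance as vectors of $\mathbb R^{2p}$. Since $\mathbb E\|g_k\|^4\le3(p/n)^2$, we may enlarge $L$ so that it also bounds this moment.

Let $Z_k=(y_1,\dots,y_k,g_{k+1},\dots,g_n)$, so that $Z_0=G$ and $Z_n=Y$. The matrices $Z_k$ and $Z_{k-1}$ differ only in column $k$. Condition on the other columns, and let $F=\chi\circ\Phi$, with $\Phi$ as in Proposition 3.

The function $F$ is bounded, smooth and even. By the chain rule, its derivatives of orders $1$ to $6$ involve only derivatives of $\chi$ and $\Phi$ of orders $1$ to $6$. They are therefore bounded by a constant $A$ depending only on $f$ and $\chi$. Proposition 2, applied to the sum in Eq. (1), gives

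$$
\Big|\mathbb E\,\chi\big(\operatorname{tr}f(Z_kZ_k^H)\big)-\mathbb E\,\chi\big(\operatorname{tr}f(Z_{k-1}Z_{k-1}^H)\big)\Big|\le\frac{A\,(L+L^{3/2})}K .
$$

Summing over $k=1,\dots,n$ proves Eq. (3). ∎

**Proof of Theorem 2.** *Part 1.* Let $f\ne0$ be smooth with compact support. Theorem 1 with $\chi(s)=s$ and Proposition 1(1) give

$$
\frac1p\,\mathbb E\operatorname{tr}f(S_n)=\frac1p\,\mathbb E\operatorname{tr}f(W_n)+O(1/K)\to\int f\,d\mu_\alpha .
$$

Almost sure convergence follows by a standard argument (see, e.g., Guntuboyina and Leeb, 2009). Write

$$
\operatorname{tr}f(S_n)=pf(0)+\int_0^\infty f'(t)\,\#\{j:\ell_j>t\}\,dt .
$$

By interlacing, deleting one column of $Y$ changes each count by at most one. Replacing one column thus changes the trace by at most $c=2\int|f'|$. The columns are independent, so the bounded differences inequality (McDiarmid, 1989) gives

$$
\mathbb P\big(|\operatorname{tr}f(S_n)-\mathbb E\operatorname{tr}f(S_n)|\ge\epsilon p\big)\le2\exp\Big(-\frac{2\epsilon^2p^2}{nc^2}\Big).
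$$

This is summable in $n$, so $\frac1p\operatorname{tr}f(S_n)\to\int f\,d\mu_\alpha$ almost surely by the Borel–Cantelli lemma. Apply this to a countable family of such $f$ that is uniformly dense in $C_0(\mathbb R)$. Since $\mu_\alpha$ is a probability measure, the ESD converges weakly to it with probability one.

*Part 2.* Fix $\epsilon>0$ and choose smooth functions $f,\chi:\mathbb R\to[0,1]$ such that:

- $f=0$ on $[a_0-\epsilon,b+\epsilon]$, and $f=1$ outside $[a_0-2\epsilon,b+2\epsilon]$;
- $\chi=0$ on $(-\infty,0]$, and $\chi=1$ on $[1,\infty)$.

By Theorem 1,

$$
\begin{aligned}
\mathbb P\big(\operatorname{spec}S_n\not\subset[a_0-2\epsilon,b+2\epsilon]\big)
&\le\mathbb E\,\chi\big(\operatorname{tr}f(S_n)\big)\\
&\le\mathbb E\,\chi\big(\operatorname{tr}f(W_n)\big)+Cn/K\\
&\le\mathbb P\big(\operatorname{spec}W_n\not\subset[a_0-\epsilon,b+\epsilon]\big)+Cn/K .
\end{aligned}
$$

The right side tends to zero by Proposition 1(2) and the hypothesis on $K$.

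Conversely, $a_0$ and $b$ belong to the support of $\mu_\alpha$. By part 1, almost surely $S_n$ has an eigenvalue within $\epsilon$ of each of them for all large $n$. Hence $\ell_p\to a_0$ and $\ell_1\to b$ in probability. ∎

**Proof of Corollary 1.** Put $m_{ij}=\int_0^T|x_ix_j|^2\,dt$. The Cauchy–Schwarz inequality and Assumption 1(1) give

$$
\sum_{i,j\le p}m_{ij}=\int_0^T\|\boldsymbol x\|^4\,dt\ge\frac1T\Big(\int_0^T\|\boldsymbol x\|^2\,dt\Big)^2=Tp^2 .
$$

For part 1, every quadruple $(i,i,j,j)$ belongs to $\Gamma$ and contributes $m_{ij}^2$. The sum in Eq. (4) is therefore at least

$$
\sum_{i,j\le p}m_{ij}^2\ge\frac1{p^2}\Big(\sum_{i,j\le p}m_{ij}\Big)^2\ge T^2p^2 .
$$

Since $p/n\to\alpha>0$, Eq. (4) implies $K\to\infty$, and Theorem 2(1) applies.

For part 2, Eq. (5) implies $K>Tp^2/B$. Hence $K/n\to\infty$, and both parts of Theorem 2 apply. ∎

## Appendix B: Additional background on the Wishart ensemble

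For completeness we recall a proof of Proposition 1, valid for real or complex entries. It is the classical tridiagonal argument (Trotter, 1984; Silverstein, 1985; Dumitriu and Edelman, 2002).

We may assume $p\le n$, and hence $\alpha\le1$. Indeed, along the indices with $p>n$, apply the result to $(n/p)G^HG$, multiply its eigenvalues by $p/n$, and add $p-n$ zeros. This turns $\mu_{1/\alpha}$ into $\mu_\alpha$ and the upper end of its support into $b$. The lower bound $a_0=0$ is automatic in that case.

**Tridiagonal form.** Use a unitary change of the columns of $G$ to make its first row $(d_1,0,\dots,0)$. Then use a unitary change of rows $2,\dots,p$ to make its first column $(d_1,e_1,0,\dots,0)^\top$, with $d_1,e_1\ge0$. By Gaussian invariance, the remaining $(p-1)\times(n-1)$ block is again i.i.d. Gaussian, so we can repeat the procedure.

It follows that $W_n$ has the same eigenvalues as the tridiagonal matrix $J$ with

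$$
J_{jj}=d_j^2+e_{j-1}^2,\qquad J_{j,j+1}=J_{j+1,j}=d_je_j,\qquad e_0=e_p=0 .
$$

Here $nd_j^2$ and $ne_j^2$ are sums of $n-j+1$ and $p-j$ independent squared moduli of standard normal variables, respectively. Each centered sum has fourth moment $O(n^2)$. By Markov's inequality and a union bound, in probability and uniformly in $1\le j\le p$,

$$
d_j=d(u_j)+o(1),\qquad e_j=e(u_j)+o(1),
$$

where $u_j=\alpha j/p$, $\ d(u)=\sqrt{1-u}$ and $e(u)=\sqrt{\alpha-u}$.

**Extreme eigenvalues.** Up to a uniform $o(1)$, the Gershgorin interval of row $j\ge2$ is $[(d-e)^2,(d+e)^2]$ evaluated at $u_j$. That of the first row is $[1-\sqrt\alpha,1+\sqrt\alpha]$. All these intervals lie in $[a,b]$, because $d+e\le1+\sqrt\alpha$ and $(d-e)(d+e)=1-\alpha$. This proves part 2.

**Spectral distribution.** Fix $m\ge1$ and expand $(J^m)_{jj}$ as a sum over closed walks. Uniformly for $m<j<p-m$, it equals

$$
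\frac1\pi\int_0^\pi\big(d^2+e^2+2de\cos\theta\big)^m\,d\theta+o(1),
$$

with $d$ and $e$ evaluated at $u_j$. The other $O(m)$ diagonal entries are bounded with probability tending to one. The moments of the ESD therefore converge in probability to those of the bounded variable

$$
X=d(u)^2+e(u)^2+2d(u)e(u)\cos\theta,\qquad (u,\theta)\text{ uniform on }[0,\alpha]\times[0,\pi].
$$

Given $u$, the density of $X$ is $\pi^{-1}q_u(x)^{-1/2}$ on the set where $q_u(x)>0$, with

$$
q_u(x)=4d^2e^2-(x-d^2-e^2)^2=(b-x)(x-a)-4ux .
$$

For $x\in(a,b)$, we have $q_0(x)>0$, and $q_\alpha(x)\le0$ because $e(\alpha)=0$. So $q_u(x)$ decreases to zero at some $u_x\in(0,\alpha]$, and the density of $X$ is

$$
\frac1{\pi\alpha}\int_0^{u_x}q_u(x)^{-1/2}\,du=\frac{\sqrt{(b-x)(x-a)}}{2\pi\alpha x}.
$$

Thus $X$ has law $\mu_\alpha$. This law has compact support, so the ESD converges weakly to it in probability. Part 1 follows by bounded convergence. ∎
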